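# Sharp sample size thresholds for likelihood estimation of Q-matrix based diagnostic classification models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diagnostic classification models are usually fitted by marginal maximum likelihood, with an unrestricted distribution over the $2^K$ attribute profiles. We determine the sample size $N$ that this requires as $K$ grows. We consider DINA and DINO models with bounded row and column sums of $Q$ and item parameters bounded away from degeneracy. Each attribute has at least three items, two of which measure it alone.

There is an explicit information quantity $I^*$, of order $K$, such that the maximum likelihood estimator is inconsistent when $\log N\le I^*-\varepsilon K$, whatever the attribute distribution. For diversified and weakly dependent attributes we prove three further results.

- The threshold is sharp: $Q$ and the item parameters are recovered when $\log N\ge I^*+\varepsilon K$.
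- A strictly smaller sharp threshold governs the existence of a consistent local maximizer.
- For every such $Q$, some item parameters make the estimator miss a positive fraction of the rows of $Q$ up to $N=2^{(1-\varepsilon)K}$.

The $L_1$ and SCAD estimators with vanishing penalties also need exponentially many subjects on tests made of independent copies of a fixed design. In contrast, a polynomial-time moment estimator needs $O(\log K)$ subjects from a diversified population.

KEY WORDS: diagnostic classification models, marginal maximum likelihood, phase transition, Q-matrix, sample size

## 1 Introduction

A cognitive diagnostic test uses the responses to $J$ items to describe each subject by $K$ binary attributes, such as skills or disorders. The Q-matrix records which attributes each item involves. Since a matrix written down by experts may be wrong, one would like to learn it from the responses.

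Chen, Liu, Xu and Ying (2015), building on Liu, Xu and Ying (2013), showed that this is possible in the DINA and DINO models with all parameters unknown. They proved that the maximum likelihood estimator (MLE) is consistent for fixed $K$, and they proposed regularized versions to reduce its computational cost. The identifiability conditions have since been extended and sharpened (Xu and Shang, 2018; Gu and Xu, 2021; Lin and Xu, 2026).

These results do not say how the number of subjects must grow with the number of attributes. The likelihood contains $2^K-1$ nuisance proportions, while $Q$ describes relations among a few items at a time. One might therefore hope that the likelihood finds $Q$ long before it can estimate the proportions. We show that this hope fails when each attribute has a bounded number of items, and we locate the point at which the method starts to work.

The contribution has three parts. First, we give a finite-sample approximation to the profile likelihood of any diagnostic model with positive response probabilities. It shows that the fit chooses between explaining a subject by a common population and giving that subject a class of its own, at a cost of $\log N$.

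Second, for the DINA and DINO models under Conditions B1–B5 below, we obtain two thresholds $I_0<I^*$, both of order $K$. Up to margins $\varepsilon K$, they separate three regimes.

| Sample size | Consistent local maximizer | Global maximizer |
|---|---|---|
| $\log N<I_0$ | does not exist | inconsistent |
| $I_0<\log N<I^*$ | exists | inconsistent |
| $\log N>I^*$ | exists | consistent, recovers $Q$ exactly |

Below $I^*$ the error can extend to a positive fraction of the rows of $Q$.

Third, we show that the regularized estimator with vanishing penalty needs $2^{(1-o(1))K}$ subjects on independent copies of the simulation designs of Chen et al. (2015). A moment estimator solves the same problem with $O(\log K)$ subjects. The exponential cost is thus caused by the method of estimation.

Several earlier works are related. The joint MLE, which treats the profiles as parameters, suffers from the incidental parameter bias of Neyman and Scott (1948); see Bryant and Williamson (1978) for mixtures. Maximizing over a mixing distribution is the classical remedy (Kiefer and Wolfowitz, 1956), and our thresholds say when this remedy takes effect. Gu and Xu (2023) prove consistency of the joint MLE with growing $K$, assuming many items per attribute and a sample that contains every profile. Cui and Xu (2026) study the marginal likelihood of latent variable models with diverging numbers of subjects and items. Zhang, Cui, Sen and Toh (2022) observe numerically that the nonparametric MLE of a mixture stops pooling information in high dimension. The closest phenomenon we know is the condensation transition that Biroli and Mézard (2024) find for kernel density estimators when $\log N$ is proportional to the dimension. We are not aware of an earlier sharp threshold of this kind for a profile mixture likelihood.

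Section 2 gives the results for maximum likelihood. Section 3 treats the regularized and moment estimators, and Section 4 works out an example. All proofs are in the appendices.

## 2 The sample size results

### 2.1 Diagnostic classification models

A subject has a profile $\alpha\in\{0,1\}^K$ with distribution $p$, and responses $R=(R_1,\dots,R_J)\in\{0,1\}^J$. A *kernel* is an array $\theta=(\theta_{j,\alpha})$ of positive response probabilities, each in $[0,1]$. Put
$$
f_\theta(r\mid\alpha)=\prod_j\theta_{j,\alpha}^{r_j}(1-\theta_{j,\alpha})^{1-r_j},\qquad f_{\theta,p}(r)=\sum_\alpha p_\alpha f_\theta(r\mid\alpha).
$$
We identify row $j$ of $Q$ with a set $q_j$ of attributes. A kernel is *compatible* with $Q$ if $\theta_{j,\alpha}$ depends only on $(\alpha_k:k\in q_j)$. Item $j$ is *pure* for $k$ if $q_j=\{k\}$.

The true kernel is $\theta_0$, the true response distribution is $f_0$, and its entropy is $H$. Logarithms are natural and $h$ denotes binary entropy. We write $\mathbb E_N$ for the average over $N$ independent subjects. The profile log-likelihood is
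$$
\ell_N(\theta)=\max_p\ \mathbb E_N\log f_{\theta,p}(R).
$$

**Example 1 (DINA model).** Let $\xi_j(\alpha)=\prod_{k\in q_j}\alpha_k$. Then $\theta_{j,\alpha}$ equals $c_j=1-s_j$ if $\xi_j=1$, and equals $g_j$ otherwise. Here $s_j$ and $g_j$ are the slipping and guessing parameters.

**Example 2 (DINO model).** The product is replaced by $\max_{k\in q_j}\alpha_k$. Complementing all attributes and responses gives a DINA model, by the duality of Chen et al. (2015). Our conditions are invariant under this operation, so every DINA result below also holds for DINO.

Fix a set of candidate $J\times K$ matrices that contains the true $Q$. It may consist of all binary matrices or of $Q$ alone. Let $\mathcal T$ be the class of DINA kernels $\theta=(Q',c',g')$ with $Q'$ a candidate and $0\le g'_j\le c'_j\le1$. The MLE $\hat\theta=(\hat Q,\hat c,\hat g)$ is any maximizer of $\ell_N$ over $\mathcal T$.

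Let $W(Q')$ be the number of rows in which $Q'$ differs from $Q$, minimized over column permutations. We write $Q'\sim Q$ if $W(Q')=0$. We measure errors by
$$
D(\theta)=W(Q')+\sum_j\big(|c'_j-c_j|+|g'_j-g_j|\big),\qquad 
\|\theta-\theta_0\|=\max_j\max\big(|c'_j-c_j|,|g'_j-g_j|\big).
$$

### 2.2 Conditions and information quantities

We consider sequences of models with $K\to\infty$ and $N\to\infty$. "With high probability" means with probability tending to one. The constants $\eta>0$ and $d$ below do not depend on $K$.

- **B1** $g_j\ge\eta$, $c_j\le1-\eta$ and $c_j-g_j\ge\eta$ for all $j$.
- **B2** Every row and every column of $Q$ contains between $1$ and $d$ ones.
- **B3** Every attribute has at least three items, at least two of which are pure.
- **B4** $P(\alpha_S=a)\ge\eta^{|S|}$ for every set $S$ of attributes and every $a\in\{0,1\}^S$.
- **B5** $Ee^{t(\varphi(\alpha)-E\varphi(\alpha))}\le e^{dKt^2}$ for all real $t$ and every function $\varphi$ that changes by at most one when one attribute changes.

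Condition B3 is the design condition of Chen et al. (2015). Conditions B1 and B4 are quantitative forms of their discrimination and diversity conditions. Conditions B2 and B3 give $2K<J\le dK$. Condition B5 expresses weak dependence. By the bounded differences inequality, it holds for independent attributes and for independent blocks of bounded size.

Define
$$
m_\theta(r)=\max_\alpha f_\theta(r\mid\alpha),\qquad I(\theta)=E\log\frac{m_\theta(R)}{f_0(R)},
$$
$$
I_0=I(\theta_0),\qquad I^*=\sup_{\theta\in\mathcal T}I(\theta).
$$
Thus $I(\theta)$ is the gain in log-likelihood, relative to the truth, from assigning each subject its best profile. Let $I_Q$ be the supremum of $I(\theta)$ over the kernels in $\mathcal T$ with the true matrix. Let $\mathrm{MI}$ be the mutual information between $\alpha$ and $R$.

The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They depend only on $\eta$, $d$ and any fixed quantities, such as $\varepsilon$, in the statement concerned.

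### 2.3 The profile likelihood of a general model

The first theorem needs none of B1–B5. For a positive function $f(r\mid\alpha)$, not necessarily normalized, define $f_p$, $m$ and $\ell_N$ as above, and put
$$
\Lambda_M=\max_p\ E\log\Big\{f_p(R)+\frac{m(R)}M\Big\}.
$$
We write $\Lambda_M(\theta)$ when $f=f_\theta$.

**Theorem 1.** *Let $e^{-b}\le f\le1$ with $b\ge1$, and let the response vectors be i.i.d. from any distribution. For every integer $M\ge1$ and every $x>0$, each of the inequalities*
$$
\ell_N\ge\Lambda_N-\log2-b\sqrt{\frac{x}{2N}},\qquad 
\ell_N\le\Lambda_M+b\sqrt{\frac{MK\log2+x}{2N}}\tag{1}
$$
*holds with probability at least $1-e^{-x}$. Moreover, with probability at least $1-2e^{-x}$,*
$$
|\ell_N-\Lambda_N|\le1+\log(b^2K)+b\sqrt{\frac{x}{2N}}.\tag{2}
$$

When $b=O(K)$, the error in (2) is $o_P(K)$, however slowly $N$ grows.

### 2.4 Thresholds for the DINA and the DINO model

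**Theorem 2.** *Assume B1–B3 and fix $\varepsilon>0$.*

*(a) For every attribute distribution, $\mathrm{MI}+\kappa K\le I_0$ and $I_0+\kappa K\le I_Q\le I^*\le K\log2$.*

*(b) For every attribute distribution, if $\log N\le I^*-\varepsilon K$, then $D(\hat\theta)\ge\kappa K$ with high probability.*

*(c) Assume also B4 and B5. If $\log N\ge I^*+\varepsilon K$, then with high probability $\hat Q\sim Q$ and $\|\hat\theta-\theta_0\|\le e^{-\kappa K}$. Without B5, the same conclusion holds if $\log N\ge K\log2+\varepsilon K$.*

Part (b) says that the average error per item stays bounded away from zero. It includes the case of a known Q-matrix, where $I^*=I_Q$.

In practice the likelihood is maximized locally, so one may ask whether a good local solution exists earlier. In the next theorem, a local maximizer refers to the likelihood as a function of $(c,g,p)$, with the matrix fixed at the true $Q$.

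**Theorem 3.** *Assume B1–B5 and fix $\varepsilon>0$.*

*(a) There is a constant $\gamma>0$ such that, if $\log N\le I_0-\varepsilon K$, then with high probability no local maximizer satisfies $\|\theta-\theta_0\|\le\gamma$.*

*(b) If $\log N\ge I_0+\varepsilon K$, then with high probability some local maximizer satisfies $\|\theta-\theta_0\|\le e^{-\kappa K}$.*

**Remark 1.** By Theorem 2(a), the ratio $e^{I^*}/e^{I_0}$ is exponentially large. Between the two thresholds, a search over many starting points that finds the global maximum will discard a correct solution in favor of an incorrect one.

The next theorem concerns errors in the Q-matrix itself.

**Theorem 4.** *Assume B2, B3 and B5.*

*(a) Under B1,*
$$
W(\hat Q)\log2\ \ge\ I^*-\max(I_Q,\log N)-o_P(K).
$$

*(b) Let all binary matrices be candidates, and fix $0<\varepsilon\le1/4$. There are item parameters, satisfying B1 with $\eta=\eta(\varepsilon,d)$, such that $W(\hat Q)\ge\varepsilon K/3$ with high probability whenever $N\le2^{(1-\varepsilon)K}$.*

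**Remark 2.** If B1–B5 hold and $I^*-I_Q$ is of order $K$, then Theorems 2(c) and 4(a) make $I^*$ the sharp threshold for recovering $Q$ alone. Otherwise our results leave open whether the MLE finds $Q$ while its item parameters are still wrong.

## 3 Q-matrix estimation by other methods

### 3.1 Regularized likelihood

Chen et al. (2015) use the saturated representation
$$
\operatorname{logit}\theta_{j,\alpha}=\sum_{S\subseteq\{1,\dots,K\}}\beta^j_S\prod_{k\in S}\alpha_k
$$
and maximize
$$
\ell_N(\theta)-\sum_j\operatorname{pen}_{\lambda_j}(\beta^j),\tag{3}
$$
with the $L_1$ or SCAD penalty. Their asymptotic argument takes $\lambda_j\to0$. We set $\hat q_{jk}=1$ if some nonzero coefficient of item $j$ involves attribute $k$.

Fix a *base test* with $K_0$ attributes, $J_0$ items and response entropy $H_0$. Its kernel may be any kernel compatible with its Q-matrix. Assume that all its response probabilities lie in $(0,1)$ and that all profiles have positive probability. Assume also that each attribute has two pure items and a third item, all three correlated with that attribute. Put $\rho=\min(\log2,H_0/K_0)$.

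**Theorem 5.** *Let the test consist of $K/K_0$ independent copies of the base test, and fix $\varepsilon>0$. Suppose that $\max_j\lambda_j\to0$ and $\log N\le(\rho-\varepsilon)K$. Then any estimator that attains the supremum of (3) up to $o_P(K)$ satisfies $W(\hat Q)\ge\kappa K$ with high probability. The constant $\kappa$ depends on $\varepsilon$ and the base test.*

Every simulation design in Chen et al. (2015) is a base test with $\rho=\log2$, because $H_0\ge18h(0.2)>4\log2$. The theorem concerns vanishing penalties. It makes no claim about their alternative rule of tuning each item to have exactly two nonzero coefficients.

### 3.2 A moment estimator

To see that the data contain enough information at much smaller sample sizes, we use the shifted moments that underlie the T-matrix arguments of Chen et al. (2015). For distinct items $j$ and $i$, let
$$
T(j,i)=\min_{0\le x\le1,\ ER_i\le y\le1}\ \max_U\Big|E\Big[(R_j-x)(y-R_i)\prod_{u\in U}R_u\Big]\Big|,
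$$
where $U$ ranges over sets of at most two items other than $j$ and $i$. Declare $q_i\subseteq q_j$ when the sample version of $T(j,i)$ is below $\eta^{2d+7}/12$. Take the minimal equivalence classes of this relation as the attributes, and let each item require the classes below it.

**Theorem 6.** *Assume B1–B4 and let $0<\delta<1$. If $N\ge C\log(J/\delta)$, then with probability at least $1-\delta$ this procedure recovers $K$ and $Q$. On the same event, explicit moment estimators of all item parameters have error at most $C\sqrt{\log(J/\delta)/N}$. The computation takes $O(NJ^4)$ operations.*

## 4 A numerical illustration

Give each attribute three pure items with $s_j=g_j=0.2$, and let the attributes be independent. For kernels with the true $Q$, the function $m_\theta$ factorizes over attributes. The maximizing value of an attribute can be taken to be a monotone Boolean function $\varphi$ of its three responses. For a given $\varphi$, the best expected log-likelihood is $-\sum_{j=1}^3H(R_j\mid\varphi)$, where $H(\cdot\mid\cdot)$ is conditional entropy. Table 1 lists all cases up to symmetry.

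| $\varphi$ | Prevalence 0.5 | Prevalence 0.1 |
|---|---|---|
| constant | 2.079 | 1.719 |
| $R_1\vee R_2\vee R_3$ | 1.399 | 1.119 |
| $R_1\vee R_2$ | 1.349 | 1.120 |
| $R_1\vee(R_2\wedge R_3)$ | 1.325 | 1.174 |
| $R_1$ | 1.254 | 1.119 |
| majority | 1.319 | 1.309 |
| $R_1\wedge(R_2\vee R_3)$ | 1.325 | 1.342 |
| $R_1\wedge R_2$ | 1.349 | 1.389 |
| $R_1\wedge R_2\wedge R_3$ | 1.399 | 1.467 |

Table 1: Values of $\sum_jH(R_j\mid\varphi)$. The joint entropies of the three responses are 1.9128 and 1.6774, respectively.

**Known Q-matrix.** If all prevalences are 0.5, then $\mathrm{MI}\approx0.412K$, $I_0\approx0.578K$ and $I^*\approx0.659K$. A consistent local maximizer appears at about $1.78^K$ subjects. The MLE becomes consistent at about $1.93^K$.

**Unknown Q-matrix.** Let one third of the attributes have prevalence 0.5 and the rest 0.1. Then $H\approx1.7559K$, and the table gives $I_Q\le0.593K$. A competing matrix assigns one attribute to each of the $K$ items of the first group, with no noise, and fits the other items by their means. This gives $I^*\ge H-2Kh(0.26)\ge0.609K$. By Theorem 4(a), a positive fraction of the rows of $\hat Q$ are wrong, with high probability, whenever $N\le1.83^K$.

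## 5 Concluding remarks

With a bounded number of items per attribute, leaving the attribute distribution unrestricted costs the likelihood exponentially many subjects. Under B1–B5, the exact exponent is $I^*$ for the global maximizer and $I_0$ for the existence of a consistent local maximizer. Theorem 6 shows that this cost can be avoided without a parametric model for the attributes.

The thresholds are asymptotic and determine $\log N$ up to $o(K)$. Strongly dependent populations, such as those with a common higher-order trait, need not satisfy B5. For them, Theorem 2 gives failure below $I^*$ and, under B4, success above $K\log2$. The range in between is open. Bayesian estimators and penalties on $p$ are not covered.

## A Some technical constructions

**Rounding.** For an integer $n\ge1$, let $\theta^{[n]}$ be obtained by replacing each entry $x$ of $\theta$ by $\tilde x=(\lfloor nx\rfloor+1)/(n+2)$. The map is nondecreasing, so it preserves $\mathcal T$ and compatibility with $Q$. It takes $n+1$ values, all in $[\frac1{n+2},\frac{n+1}{n+2}]$, and $|\tilde x-x|\le2/n$. Since $x\le(1+2/n)\tilde x$ and $1-x\le(1+2/n)(1-\tilde x)$,
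$$
f_\theta(r\mid\alpha)\le e^{2J/n}f_{\theta^{[n]}}(r\mid\alpha).\tag{4}
$$

**One class per subject.** Giving weight $1/N$ to a best profile for each subject shows that $\ell_N(\theta)\ge\mathbb E_N\log m_\theta-\log N$. Suppose that $J=O(K)$ and that $\theta$ is deterministic, with entries bounded away from 0 and 1. Then Hoeffding's inequality gives
$$
\ell_N(\theta)\ge I(\theta)-H-\log N-o_P(K).\tag{5}
$$

**Concentration.** Call a function of the responses *$B$-Lipschitz* if changing one response changes it by at most $B$. If every $\log f(\cdot\mid\alpha)$ is $B$-Lipschitz, then so are $\log f_p$ and $\log m$.

Suppose that each attribute enters at most $d$ items, that $J\le dK$, and that B5 holds. For a $B$-Lipschitz $\varphi$, the function $E[\varphi(R)\mid\alpha]$ changes by at most $dB$ when one attribute changes. Apply the bounded differences inequality conditionally on $\alpha$, and then B5. This gives
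$$
Ee^{t(\varphi(R)-E\varphi(R))}\le e^{CB^2Kt^2}.\tag{6}
$$

**Three items.** Let $R_1,R_2,R_3$ be independent given a binary variable $Z$ with mean $\pi$. Put $\Delta_i=E[R_i\mid Z=1]-E[R_i\mid Z=0]$. The covariances and the mixed third central moment are
$$
\sigma_{ij}=\pi(1-\pi)\Delta_i\Delta_j,\qquad\sigma_{123}=\pi(1-\pi)(1-2\pi)\Delta_1\Delta_2\Delta_3.
$$
The two values of $E[R_1\mid Z]-ER_1$ are $-\pi\Delta_1$ and $(1-\pi)\Delta_1$. If $\sigma_{23}\ne0$, they are therefore the two roots of the classical moment equation
$$
\sigma_{23}x^2-\sigma_{123}x-\sigma_{12}\sigma_{13}=0.\tag{7}
$$

## B Proof of Theorems

We use four propositions, proved in Appendix C. The first says that the truth never maximizes $I(\theta)$.

**Proposition 1.** *Assume B1–B3. Let $\alpha$ have an arbitrary distribution $\nu$, and let $R$ follow $\theta_0$ given $\alpha$. Then*
$$
E_\nu\log m_{\theta_0}(R)-E_\nu\log f_{\theta_0}(R\mid\alpha)\ge\eta^{d+1}K/2.\tag{8}
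$$
*Moreover, there are a number $v\ge\kappa K$ and kernels $\theta_t\in\mathcal T$, $0\le t\le\eta/2$, with matrix $Q$ and entries in $[\eta/2,1-\eta/2]$, such that*
$$
E_\nu\log\frac{m_{\theta_t}(R)}{m_{\theta_0}(R)}\ge(t-Ct^2)v,\qquad
\max_\alpha\mathrm{KL}\big(f_{\theta_0}(\cdot\mid\alpha)\,\|\,f_{\theta_t}(\cdot\mid\alpha)\big)\le Ct^2v.\tag{9}
$$

**Proposition 2.** *Suppose that (6) holds and $J\le dK$.*

*(a) Fix $B\ge1$. Let $\mathcal F$ be a family of functions $f(r\mid\alpha)\in[e^{-BJ},1]$ with $B$-Lipschitz logarithms and $\log|\mathcal F|=o(NK)$. Uniformly over $\mathcal F$,*
$$
\ell_N(f)\le\max\Big\{\max_pE\log f_p(R),\ E\log m(R)-\log N\Big\}+o_P(K).
$$

*(b) Suppose the rows of $Q$ have at most $d$ ones. Let $\mathcal G$ be a class of kernels compatible with $Q$ and closed under rounding. Then*
$$
\sup_{\mathcal G}\ell_N\le-H+\Big(\sup_{\mathcal G}I-\log N\Big)_++o_P(K).
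$$

The third proposition is a quantitative form of Theorems 3 and 4 of Chen et al. (2015).

**Proposition 3.** *Assume B1–B4. There is a constant $C$ with the following property. If $\theta=(Q',c',g')\in\mathcal T$ and $\tau=\|f_{\theta,p'}-f_0\|_1\le e^{-C\sqrt K}$ for some $p'$, then $Q'\sim Q$ and $\|\theta-\theta_0\|\le C\tau$.*

**Proposition 4.** *Assume B1–B4 and put $n=\lceil e^K\rceil$. Let $\mathcal S\subseteq\mathcal T$ and $L\ge0$ satisfy $\log N\ge L+\varepsilon K$ and*
$$
\sup_{\theta\in\mathcal S}P\big\{m_{\theta^{[n]}}(R)>e^{L+\varepsilon K/4}f_0(R)\big\}\le e^{-\kappa K}.\tag{10}
$$
*Then there is a constant $\kappa'>0$ such that, with high probability, every $\theta\in\mathcal S$ with $\ell_N(\theta)\ge\ell_N(\theta_0)$ has $Q'\sim Q$ and $\|\theta-\theta_0\|\le e^{-\kappa'K}$.*

**Proof of Theorem 1.** Let $p^*$ attain $\Lambda_N$. Mix $p^*$, with equal weights, with the empirical distribution of the subjects' best profiles. The resulting $p$ satisfies $f_p\ge\frac12(f_{p^*}+m/N)$ at every observed response vector. The function $\log(f_{p^*}+m/N)$ has range of length at most $b$, so Hoeffding's inequality gives the first bound in (1).

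For the second bound we use a logarithmic version of Maurey's sampling argument (Pisier, 1981). Fix $p$ and draw profiles $a_1,\dots,a_{M+1}$ independently from $p$. For a fixed $r$, put $Y_u=f(r\mid a_u)$ and $S=Y_1+\dots+Y_M$. By independence, the bound $Y_{M+1}\le m(r)$, and exchangeability,
$$
f_p(r)\,E\frac1{S+m(r)}=E\frac{Y_{M+1}}{S+m(r)}\le E\frac{Y_{M+1}}{S+Y_{M+1}}=\frac1{M+1}.
$$
Let $\bar p$ be the empirical distribution of $a_1,\dots,a_M$. Jensen's inequality now gives
$$
\log f_p(r)\le E\log\{f_{\bar p}(r)+m(r)/M\}.
$$
Averaging over the observed vectors yields
$$
\ell_N\le\max_{\bar p}\mathbb E_N\log\{f_{\bar p}+m/M\}.
$$
There are at most $2^{KM}$ possible $\bar p$. Hoeffding's inequality and a union bound give the second bound in (1).

It remains to prove the upper bound in (2). If $N\ge b^2K$, take $M=\lceil N/(b^2K)\rceil$. Then $b\sqrt{MK\log2/(2N)}\le1$ and
$$
\Lambda_M\le\Lambda_N+\log(N/M)\le\Lambda_N+\log(b^2K).
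$$
If $N<b^2K$, use $\ell_N\le\mathbb E_N\log m$, Hoeffding's inequality, and $E\log m\le\Lambda_N+\log N$. ■

**Proof of Theorem 2.**

*Part (a).* Apply Proposition 1 with $\nu$ the true distribution. The left side of (8) is $I_0-\mathrm{MI}$. Taking a small constant $t$ in (9) gives $I_Q\ge I_0+\kappa K$. By Jensen's inequality,
$$
I(\theta)\le\log\sum_rm_\theta(r)\le\log\sum_r\sum_\alpha f_\theta(r\mid\alpha)=K\log2.\tag{11}
$$

*Part (b).* We first find a deterministic $\theta'\in\mathcal T$, with entries bounded away from 0 and 1, such that for large $K$
$$
\Lambda_N(\theta')\ge\Lambda_N(\theta_0)+\kappa K.\tag{12}
$$
Let $p^*$ attain $\Lambda_N(\theta_0)$. Put $\varphi_1=\log f_{\theta_0,p^*}$ and $\varphi_2=\log m_{\theta_0}-\log N$. Define
$$
A=\{\alpha:E[\varphi_2(R)\mid\alpha]>E[\varphi_1(R)\mid\alpha]\},\qquad w=P(A).
$$
Both functions are $\log(1/\eta)$-Lipschitz, so their conditional variances given $\alpha$ are $O(K)$. Hence
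$$
\Lambda_N(\theta_0)\le\log2+E\max(\varphi_1,\varphi_2)\le E[\varphi_2;A]+E[\varphi_1;A^c]+C\sqrt K.
$$
Let $p^\circ$ be the law of $\alpha$ given $A^c$, chosen arbitrarily if $w=1$. Given $A^c$, the responses have law $f_{\theta_0,p^\circ}$. Nonnegativity of the Kullback–Leibler divergence gives
$$
\Lambda_N(\theta_0)\le V+C\sqrt K,\qquad V=E[\varphi_2;A]+E[\log f_{\theta_0,p^\circ}(R);A^c].
$$
Since $\varphi_2\le0$, $f_0\ge(1-w)f_{\theta_0,p^\circ}$ and $f_0\ge\eta^J$, we also have
$$
V\le-H+wJ\log(1/\eta)+1.
$$
Put $w_0=\varepsilon/\{4d\log(1/\eta)\}$ and consider two cases.

*Case 1: $w\le w_0$.* Then $V\le-H+\varepsilon K/4+1$. By (4), rounding a near maximizer of $I$ at a large constant level gives a kernel $\theta'$ with $I(\theta')\ge I^*-\varepsilon K/2$. Thus
$$
\Lambda_N(\theta')\ge I(\theta')-H-\log N\ge-H+\varepsilon K/2,
$$
and (12) follows.

*Case 2: $w>w_0$.* Apply Proposition 1 with $\nu$ the law of $\alpha$ given $A$. By (9) and convexity of the divergence,
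$$
\Lambda_N(\theta_t)\ge E[\log m_{\theta_t}-\log N;A]+E[\log f_{\theta_t,p^\circ};A^c]\ge V+(w_0t-Ct^2)v.
$$
A small constant $t$ gives (12) with $\theta'=\theta_t$.

Apply (2) to $\theta'$ and $\theta_0$. By (12), with high probability
$$
\ell_N(\hat\theta)\ge\ell_N(\theta')\ge\ell_N(\theta_0)+\kappa K.
$$
Now align the columns of $\hat Q$ with those of $Q$, and compare $f_{\hat\theta}(r\mid\alpha)$ with $f_{\theta_0}(r\mid\alpha)$ item by item. A correct row contributes a ratio of at most $1+(|\hat c_j-c_j|+|\hat g_j-g_j|)/\eta$. An incorrect row contributes at most $1/\eta$. Therefore $\ell_N(\hat\theta)\le\ell_N(\theta_0)+D(\hat\theta)/\eta$, which proves (b).

*Part (c).* Choose a constant $n_0$ with $2J/n_0\le\varepsilon K/8$. For any $\theta\in\mathcal T$, (4) gives
$$
\log(m_\theta/f_0)\le\varepsilon K/8+\log(m_{\theta^{[n_0]}}/f_0).
$$
The last term is $C$-Lipschitz and has mean at most $I^*$. By (6), condition (10) holds with $\mathcal S=\mathcal T$ and $L=I^*$. Without B5, it holds with $L=K\log2$ by Markov's inequality, since $E[m_\theta/f_0]\le2^K$. Proposition 4 completes the proof. ■

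**Proof of Theorem 3.** If $\theta$ has matrix $Q$ and $\|\theta-\theta_0\|\le\gamma\le\eta/4$, then
$$
|\log f_\theta(r\mid\alpha)-\log f_{\theta_0}(r\mid\alpha)|\le C\gamma K.\tag{13}
$$

*Part (a).* Suppose that $(\theta,p')$ is a local maximizer in this box, with $\theta=(Q,c',g')$. By concavity in $p$, the distribution $p'$ attains $\ell_N(\theta)$. Let $\omega(\alpha\mid r)$ be the fitted posterior, and put
$$
G=\mathbb E_N\sum_\alpha\omega(\alpha\mid R)\log f_\theta(R\mid\alpha),\qquad 
\pi'_j=\mathbb E_N\sum_\alpha\omega(\alpha\mid R)\xi_j(\alpha).
$$
We bound $G$ in two ways. None of the $o_P(K)$ terms below depends on $(\theta,p')$.

The item parameters are interior, so their score equations hold. These equations give
$$
\mathbb E_NR_j=\pi'_jc'_j+(1-\pi'_j)g'_j,\qquad G=-\sum_j\{\pi'_jh(c'_j)+(1-\pi'_j)h(g'_j)\}.
$$
The first identity implies $|\pi'_j-E\xi_j|\le C(\gamma+|\mathbb E_NR_j-ER_j|)$. The second then implies
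$$
G\le E\log f_{\theta_0}(R\mid\alpha)+C\gamma K+o_P(K)=\mathrm{MI}-H+C\gamma K+o_P(K).\tag{14}
$$

For the other bound, fix $t=\min\{1/2,\ \varepsilon/(d\log(1/\eta))\}$. Jensen's inequality under the posterior gives
$$
\ell_N(f_\theta^{1-t})\ge\ell_N(\theta)-tG.\tag{15}
$$
Since $f_{\theta_0}^{1-t}\le e^{\varepsilon K}f_{\theta_0}$, Proposition 2(a) gives
$$
\ell_N(f_{\theta_0}^{1-t})\le\max\{-H+\varepsilon K,\ (1-t)(I_0-H)-\log N\}+o_P(K).
$$
The second entry is the maximum, because $I_0-H\le0$ and $\log N\le I_0-\varepsilon K$. Combining this with (5) at $\theta_0$, (13) and (15), we obtain
$$
G\ge I_0-H-C\gamma K/t-o_P(K).
$$
Since $I_0-\mathrm{MI}\ge\kappa K$, this contradicts (14) with high probability when $\gamma$ is a small enough constant.

*Part (b).* Let $\mathcal S$ be the closed box of radius $\gamma$, with matrix $Q$. For small $\gamma$ and large $K$, (13) gives $m_{\theta^{[n]}}\le e^{\varepsilon K/8}m_{\theta_0}$ on $\mathcal S$, where $n=\lceil e^K\rceil$. By (6), condition (10) holds with $L=I_0$. By Proposition 4, a maximizer of $\ell_N$ over $\mathcal S$ is exponentially close to $\theta_0$ with high probability. It is then interior to the box. Together with its optimal $p$, it is a local maximizer. ■

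**Proof of Theorem 4.**

*Part (a).* Apply (5) to roundings of a near maximizer of $I$, at arbitrarily large constant levels. By (4),
$$
\ell_N(\hat\theta)\ge I^*-H-\log N-o_P(K).
$$
Align the columns of $\hat Q$, and replace every item with an incorrect row by an item with constant probability $1/2$. The new kernel is a DINA kernel with matrix $Q$. Its likelihood is pointwise at least $2^{-W(\hat Q)}$ times the old one. Proposition 2(b) gives
$$
\ell_N(\hat\theta)\le W(\hat Q)\log2-H+(I_Q-\log N)_++o_P(K).\tag{16}
$$
Comparing the two bounds proves (a).

*Part (b).* Choose a set $F$ of $K$ pure items that belong to $\lceil K/2\rceil$ attributes. Let $(g_j,c_j)=(\frac12-\eta,\frac12+\eta)$ on $F$, and $(g_j,c_j)=(\eta,2\eta)$ elsewhere. Then $H\ge Kh(\frac12+\eta)$.

A candidate kernel can give each item of $F$ its own attribute, with $(g',c')=(0,1)$, and fit every other item by its mean. Hence
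$$
I^*\ge Kh(\tfrac12+\eta)-Jh(2\eta).
$$
Under the true matrix, $R_F$ has at most $2^{\lceil K/2\rceil}$ distinct conditional distributions. Apply the argument of (11) to $R_F$, and bound the entropy of the other responses by $Jh(2\eta)$. This gives
$$
I_Q\le\lceil K/2\rceil\log2+Jh(2\eta).
$$
For small $\eta=\eta(\varepsilon,d)$ and large $K$, we get $I^*\ge(1-\varepsilon/2)K\log2$ and $I_Q\le\frac34K\log2$. Part (a) now gives $W(\hat Q)\ge\varepsilon K/2-o_P(K)$. ■

**Proof of Theorem 5.** Put $\rho_0=\rho K_0$ and $n=K/K_0$. Let $a$ be the supremum of $I(\theta)$ for the base test, over all kernels compatible with its Q-matrix. It is attained, by compactness and upper semicontinuity.

*Step 1: $a<\rho_0$.* We have $\sum_rm_\theta(r)\le2^{K_0}<2^{J_0}$, and $f_0$ has full support. Thus $E\log m_\theta<0$, that is, $a<H_0$.

Suppose that $a=K_0\log2$. Then both inequalities in (11) are equalities for some compatible $\theta$. So the distributions $f_\theta(\cdot\mid\alpha)$ have disjoint supports, and their uniform mixture is $f_0$.

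In both representations of $f_0$, the three designated items of attribute $k$ are independent given $\alpha_k$. Their covariances are nonzero. By (7), the first pure item $j_k$ has the same two response probabilities in both representations. Exchange the labels 0 and 1 of attributes where necessary, and call these probabilities $z_k(0)$ and $z_k(1)$.

In both representations, the function $\psi_\alpha=\prod_k\{R_{j_k}-z_k(1-\alpha_k)\}$ has nonzero conditional mean exactly at the profile $\alpha$. So every other item $j$ has response probability $E[R_j\psi_\alpha]/E\psi_\alpha$ at $\alpha$ in both. Thus $\theta$ is the true kernel. Its conditional distributions have full support, which is a contradiction.

*Step 2: a competitor with small penalty.* We use Shannon's rate distortion theorem (Cover and Thomas, 2006, Chapter 10) in the following form. Consider a finite i.i.d. source $R$, a finite reproduction alphabet and a bounded distortion. Suppose that a reproduction variable $U$ has mutual information with $R$ less than $\rho_0$ and expected distortion at most $\Delta$. Then for every $\zeta>0$ there are a block length $b$ and at most $e^{b\rho_0}$ codewords whose expected minimum total distortion is at most $b(\Delta+\zeta)$.

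Take the source to be the response vector of the base test, and fix $0<\zeta<\rho_0-a$. Each reproduction letter $u$ labels a strictly positive product distribution $f_u$, and the distortion is $-\log f_u(r)$. There is one letter for each profile $\alpha$, labeling $f_{\theta_0}(\cdot\mid\alpha)$. There is a further letter for each $r$, labeling a product distribution with mass at least $e^{-\zeta}$ at $r$.

Let an independent coin decide whether $U$ is the letter of $R$ or the letter of $\alpha$. As the bias of the coin varies, the mutual information $\iota$ between $R$ and $U$ moves linearly from that of the base test, which is at most $a$, to $H_0$. The expected distortion is at most $H_0-\iota+\zeta$. Choose $\iota=\rho_0-\zeta$. We obtain at most $2^{bK_0}$ product distributions on $bJ_0$ items whose expected maximum log-probability is at least $-b(H_0-\rho_0+3\zeta)$.

Divide the copies into groups of $b$. In each group, assign these distributions to the $2^{bK_0}$ profiles, with repetitions if needed. Keep the true kernel on any remaining copies. The resulting kernel $\theta'$ satisfies
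$$
I(\theta')\ge n(\rho_0-3\zeta)-O(1).
$$
Each item depends on at most $bK_0$ attributes and takes its probabilities from a fixed finite subset of $(0,1)$. Its logistic coefficients therefore have bounded $L_1$ norm. Both penalties are at most $\lambda_j\|\beta^j\|_1$, so the total penalty of $\theta'$ is $o(K)$.

*Step 3: comparison.* Penalties are nonnegative, so (5) shows that the estimated kernel has
$$
\ell_N\ge n(\rho_0-3\zeta)-H-\log N-o_P(K).
$$
Let $\mathcal G$ be the class of all kernels compatible with $Q$. For these kernels $m_\theta$ factorizes over copies, so $\sup_{\mathcal G}I=na$. Independence of the copies gives (6). The argument for (16) therefore applies with $na$ in place of $I_Q$, and yields
$$
W(\hat Q)\log2\ge\min\{n(\rho_0-a),\ \varepsilon K\}-3n\zeta-o_P(K).
$$
Choosing $\zeta$ small proves the theorem. ■

**Proof of Theorem 6.** If $q_i\subseteq q_j$, then $\xi_j(1-\xi_i)=0$. The choice $(x,y)=(g_j,c_i)$ then gives $T(j,i)=0$.

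Otherwise choose $l\in q_i\setminus q_j$ and $k\in q_j$. Item $j$ is not pure for $l$, and item $i$ is not pure for $k$. By B3 there are pure items $u$ for $l$ and $u'$ for $k$ outside $\{i,j\}$. Let $(x,y)$ attain $T=T(j,i)$. Put $Z=(R_j-x)(y-R_i)$, and write $\Delta_j=c_j-g_j$ for every item. Then
$$
E[Z(c_u-R_u)]=\Delta_u(y-g_i)\{(g_j-x)P(\alpha_l=0)+\Delta_jP(\xi_j=1,\alpha_l=0)\},
$$
$$
E[Z(c_u-R_u)(c_{u'}-R_{u'})]=\Delta_u\Delta_{u'}(y-g_i)(g_j-x)P(\alpha_l=\alpha_k=0).
$$
The left sides are at most $2T$ and $4T$ in absolute value. By B1, B2 and B4, both $y-g_i$ and $P(\xi_j=1,\alpha_l=0)$ are at least $\eta^{d+1}$. Hence $\eta^{2d+4}\le2T+4T/\eta^3$, which gives $T\ge\eta^{2d+7}/6$.

If all sample moments of order at most four have error at most $\tau$, then every sample $T(j,i)$ has error at most $5\tau$. By Hoeffding's inequality, all moments of order at most $\max(4,d+1)$ have error at most $C\sqrt{\log(J/\delta)/N}$, with probability at least $1-\delta$. On this event all inclusions are decided correctly. The gap is a constant, so a grid of constant size suffices for $(x,y)$, and the cost is $O(NJ^4)$.

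The minimal rows are exactly the singletons, so $K$ and $Q$ are recovered. The item parameters are obtained by inserting sample moments in (7) and in (17) below. Step 4 in the proof of Proposition 3 shows that these formulas are Lipschitz near the true moments. ■

## C Proof of Propositions

**Proof of Proposition 1.** Starting from $\alpha$, switch on every attribute all of whose items were answered positively. Any ideal response that changes goes from 0 to 1, on an item with $R_j=1$. Each such change raises the log-likelihood by $\log(c_j/g_j)\ge\eta$. Every newly switched attribute changes the ideal response of one of its pure items. So the left side of (8) is at least $\eta^{d+1}\sum_k\nu(\alpha_k=0)$. Switching attributes off gives, in the same way, the bound $\eta^{d+1}\sum_k\nu(\alpha_k=1)$. Averaging the two bounds proves (8).

Let $\hat\alpha(R)$ maximize $f_{\theta_0}(R\mid\cdot)$, and put $\hat\xi_j=\xi_j(\hat\alpha(R))$. Define
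$$
u_{j1}=E_\nu[(R_j-c_j)\hat\xi_j],\qquad u_{j0}=E_\nu[(R_j-g_j)(1-\hat\xi_j)],\qquad v=\sum_j(u_{j0}^2+u_{j1}^2).
$$
Then
$$
u_{j0}+u_{j1}=(c_j-g_j)(E_\nu\xi_j-E_\nu\hat\xi_j).
$$
It follows that each cell of the $2\times2$ distribution of $(R_j,\hat\xi_j)$ differs from the corresponding cell for $(R_j,\xi_j)$ by at most $2(|u_{j0}|+|u_{j1}|)/\eta$. The left side of (8) is a linear combination of these cell differences, with coefficients bounded by $\log(1/\eta)$. Thus
$$
\eta^{d+1}K/2\le C\sum_j(|u_{j0}|+|u_{j1}|)\le C\sqrt{2Jv},
$$
and so $v\ge\kappa K$.

Let $\theta_t$ have parameters $c_j+tu_{j1}$ and $g_j+tu_{j0}$. For $t\le\eta/2$ it lies in $\mathcal T$ and has entries in $[\eta/2,1-\eta/2]$. The function $t\mapsto E_\nu\log f_{\theta_t}(R\mid\hat\alpha(R))$ is a lower bound for $E_\nu\log m_{\theta_t}$, with equality at $t=0$. Its derivative at zero is
$$
\sum_j\Big\{\frac{u_{j1}^2}{c_j(1-c_j)}+\frac{u_{j0}^2}{g_j(1-g_j)}\Big\}\ge v,
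$$
and its second derivative is at least $-4v/\eta^2$. This proves the first bound in (9). The second follows because the divergence between Bernoulli distributions with means $x$ and $y$ is at most $(x-y)^2/\{y(1-y)\}$. ■

**Proof of Proposition 2.**

*Part (a).* By (6), the variables $\log f_p(R)$ and $\log m(R)$ have variance $O(K)$, uniformly in $f$ and $p$. Hence
$$
\Lambda_N\le\max\Big\{\max_pE\log f_p,\ E\log m-\log N\Big\}+C\sqrt K.
$$
Integrating (2) over $x$ gives $E\ell_N\le\Lambda_N+O(\log K+K/\sqrt N)$.

Changing one response of one subject changes $\ell_N$ by at most $B/N$. Reveal the subjects one at a time and apply (6) to each martingale increment. This gives
$$
Ee^{t(\ell_N-E\ell_N)}\le e^{CKt^2/N}.
$$
By a union bound, the largest deviation over $\mathcal F$ is $O_P\big(\sqrt{K\log(2|\mathcal F|)/N}\big)=o_P(K)$.

*Part (b).* For fixed $n$, the class $\mathcal G$ has at most $(n+1)^{2^dJ}=e^{O(K)}$ roundings. For a kernel, $\max_pE\log f_{\theta,p}\le-H$. Part (a) and (4) give the claim with an additional term $2J/n$. Since $n$ is arbitrary, the claim follows. ■

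**Proof of Proposition 3.** Write $E'$ for expectation under $f_{\theta,p'}$. Designate two pure items $k^1$ and $k^2$ for each attribute $k$.

*Step 1: short implications under $Q'$ hold under $Q$.* Let $G$ be a set of items, let $j\notin G$, and put $S=\bigcup_{i\in G}q_i$. Suppose that $|G|,|S|\le2\sqrt K+d$, and that each attribute $k$ has a pure item $k^*$ outside $G\cup\{j\}$. We claim that
$$
q'_j\subseteq\bigcup_{i\in G}q'_i\quad\Longrightarrow\quad q_j\subseteq S.
$$
Suppose that the left side holds but some $l\in q_j$ lies outside $S$. Put
$$
\Psi=(c'_j-R_j)\prod_{i\in G}(R_i-g'_i)\cdot(c_{l^*}-R_{l^*})\prod_{k\in S}(R_{k^*}-g_{k^*}).
$$
The factors involve distinct items, and $|\Psi|\le1$. Under $Q'$, every profile has either $\xi'_j=1$ or $\xi'_i=0$ for some $i\in G$. Therefore $E'\Psi=0$.

Under the true model, only profiles with $\alpha_l=0$ and $\alpha_S=\mathbf 1$ contribute. Thus
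$$
E\Psi=(c'_j-g_j)\prod_{i\in G}(c_i-g'_i)\prod_{k\in S\cup\{l\}}(c_{k^*}-g_{k^*})\ P(\alpha_l=0,\alpha_S=\mathbf1).
$$
We have $c'_j\ge E'R_j\ge g_j+\eta^{d+1}-\tau$ and $g'_i\le E'R_i\le c_i-\eta^2+\tau$. For $\tau\le\eta^{d+1}/2$, it follows that
$$
\tau\ge E\Psi\ge(\eta^{d+1}/2)^{|G|+1}\eta^{2(|S|+1)}.
$$
This is impossible when the constant $C$ in the proposition is large enough.

*Step 2: the pure items.* We use a counting argument of the kind familiar for cover-free families (Erdős, Frankl and Füredi, 1985). Let $F$ contain one designated item for each attribute. Regard the $K$ columns of $Q'$, restricted to $F$, as subsets $X$ of $F$. Call an item $j$ *private* if some column equals $\{j\}$.

Suppose that $n\ge1$ items of $F$ are not private. At most $n$ columns meet these items, so one of the items, say $j$, satisfies
$$
\sum_{X\ni j}\frac1{|X|}\le1.
$$
Select each item of $F\setminus\{j\}$ independently with probability $z=K^{-1/2}$. For each column $X\ni j$ that contains no selected item, add one element of $X\setminus\{j\}$. Since $|X|z(1-z)^{|X|-1}\le1$, the expected size of the resulting set is at most
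$$
zK+\sum_{X\ni j}(1-z)^{|X|-1}\le zK+1/z=2\sqrt K.
$$
So some $G\subseteq F\setminus\{j\}$ with $|G|\le2\sqrt K$ satisfies $q'_j\subseteq\bigcup_{i\in G}q'_i$. This contradicts Step 1, because the true attribute of $j$ occurs in no item of $G$.

All items of $F$ are therefore private, and $Q'$ restricted to $F$ is a permutation matrix. Exchanging $k^1$ for $k^2$ in $F$ shows that these two items have the same row in $Q'$. After a column permutation, $q'_{k^1}=q'_{k^2}=\{k\}$ for all $k$.

*Step 3: the other rows.* Let $i$ be an item that is not designated. If $k\in q'_i$, then Step 1 with $G=\{i\}$ and $j=k^1$ gives $k\in q_i$. Hence $q'_i\subseteq q_i$, and in particular $|q'_i|\le d$. Step 1 with $G=\{k^1:k\in q'_i\}$ and $j=i$ gives the reverse inclusion. Thus $Q'=Q$.

*Step 4: the item parameters.* In both models, the items $k^1$, $k^2$ and a third item of attribute $k$ are independent given $\alpha_k$. By B1, B2 and B4, the true $\sigma_{23}$ is bounded below by a positive constant. The true roots of (7) are at least $\eta$ apart. Hence the ordered roots are Lipschitz functions of the moments in a neighborhood of constant radius. This gives $|c'_{k^1}-c_{k^1}|+|g'_{k^1}-g_{k^1}|\le C\tau$.

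For any remaining item $j$, choose $l\in q_j$. Then
$$
g_j=\frac{E[R_j(c_{l^1}-R_{l^1})]}{E[c_{l^1}-R_{l^1}]},\qquad
c_j=\frac{E\big[R_j\prod_{k\in q_j}(R_{k^1}-g_{k^1})\big]}{E\prod_{k\in q_j}(R_{k^1}-g_{k^1})}.\tag{17}
$$
The denominators are at least $\eta^{2d}$. The same identities hold in the primed model, and their numerators and denominators differ from those in (17) by $O(\tau)$. This proves the bound. ■

**Proof of Proposition 4.** In this proof, *negligible* means bounded by $e^{-\kappa K}$ for some constant $\kappa>0$ and all large $K$.

Take $M=\lceil Ne^{-\varepsilon K/2}\rceil$. Then $M\ge e^{L+\varepsilon K/2}$ and $M/N\le2e^{-\varepsilon K/2}$. At level $n=\lceil e^K\rceil$, the class $\mathcal T$ has at most $2^{JK}(n+1)^{2J}=e^{O(K^2)}$ roundings. Each satisfies the hypothesis of Theorem 1 with $b=O(K^2)$.

Apply the second bound in (1), with $x=K^3$, to all these roundings, and use (4). With high probability, $\ell_N(\theta)$ exceeds $\Lambda_M(\theta^{[n]})$ by at most a negligible amount, simultaneously for all $\theta\in\mathcal T$. Also $\ell_N(\theta_0)\ge\mathbb E_N\log f_0$. Since $N\ge e^{\varepsilon K}$, this average differs negligibly from $-H$ with high probability.

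On these events, let $\theta\in\mathcal S$ satisfy $\ell_N(\theta)\ge\ell_N(\theta_0)$. Let $p'$ attain $\Lambda_M(\theta^{[n]})$, and write $f=f_{\theta^{[n]},p'}$ and $m=m_{\theta^{[n]}}$. Then
$$
E\log\Big\{\frac f{f_0}+\frac m{Mf_0}\Big\}\ge-e^{-\kappa K}.
$$
Put $z=e^{-\varepsilon K/4}$. Outside the event in (10), we have $m/(Mf_0)\le z$. On that event, replacing $m/(Mf_0)$ by $z$ lowers the logarithm by at most $\log(\eta^{-J}/z)=O(K)$. By (10), the replacement lowers the expectation by at most a negligible amount. Using $\log y\le2(\sqrt y-1)$, we obtain
$$
-e^{-\kappa K}\le E\log(f/f_0+z)\le2\Big(\sum_r\sqrt{f(r)f_0(r)}-1\Big)+2\sqrt z=-\big\|\sqrt f-\sqrt{f_0}\big\|_2^2+2\sqrt z.
$$
Hence $\|f-f_0\|_1\le2\|\sqrt f-\sqrt{f_0}\|_2$ is negligible, and so it is below $e^{-C\sqrt K}$ for large $K$. Proposition 3 applies to $\theta^{[n]}$. This kernel has the same matrix as $\theta$, and its item parameters differ from those of $\theta$ by at most $2e^{-K}$. ■
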